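# A dichotomy for the Nyquist rate on branching lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper finds the Nyquist rate for band-limited functions on branching lines, that is, on metric trees whose vertex degrees are at least three and bounded, and whose edge lengths are bounded below. Bandwidth is defined through the Kirchhoff Laplacian. The rate is the infimum of the upper uniform densities of the sets of stable sampling. It is shown that, for every bandwidth $\Omega$, the rate equals $\Omega/\pi$ if the edge lengths are unbounded, and zero if they are bounded. A discrete counterpart is obtained for homogeneous trees of degree at least three. There, all square-summable signals with a spectrum gap of any fixed length can be recovered from one set of vertices of density at most $\varepsilon$, with noise amplification polynomial in $1/\varepsilon$.

## 1 Introduction

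The paper asks how many samples per unit length are needed to recover, robustly, a band-limited function on a system of branching lines.

On the real axis the answer is classical. Uniqueness is cheap: a function with spectrum in $[-\Omega,\Omega]$ is determined by one half of an oversampling sequence [17]. Stable recovery, however, requires density at least $\Omega/\pi$, by Landau's theorem [10]; see also [12]. Landau's theorem has been extended to spectral subspaces of elliptic operators [9], and to reproducing kernel spaces over metric spaces in which shells are small compared with balls [6]. The authors of [6] note that their hypothesis excludes exponential growth, and they leave open whether a critical density always exists in that case. It sometimes does, as Seip's theorem for Bergman spaces on the disc shows [16].

For branching lines, Dokuchaev [4] extended the branches to the real axis and imposed spectrum gaps on the extensions. This gave dense classes of functions that are determined by their values on one half-line, and a corresponding sampling theorem. These are uniqueness results, with no stability estimate. Pesenson [14] introduced band-limited functions on metric graphs through the Laplacian and reconstructed them from sufficiently dense sets. Egidi, Mugnolo and Seelmann [5] obtained stability for observation sets that are well distributed in every edge. For combinatorial graphs, sufficient conditions based on Poincaré inequalities are given in [15, 7, 8]. In the examples on homogeneous trees in [8], the admissible band shrinks as the set becomes sparser. None of these results identifies the smallest possible sampling rate.

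The present paper identifies it for all metric trees with bounded degrees, no leaves, and edge lengths bounded below (Theorem 1). If there are arbitrarily long stretches without branching, the rate is the same as on the real axis. Otherwise it is zero, however large the bandwidth is. On the vertices of a homogeneous tree of degree at least three, an arbitrarily short spectrum gap already allows stable sampling at arbitrarily small density, at a polynomial cost in stability (Theorem 2). Dually, an arbitrarily narrow band allows free interpolation on all vertices outside a set of small density (Corollary 2).

Several known ideas enter the proofs. Waves are propagated sideways along a tree, as in the control theory of strings [3]. The discrete form of this step is the zero forcing rule [1]. Band-limited functions are predicted from one-sided samples, as in [17]. That counting arguments can fail on trees is familiar from the example of Ornstein and Weiss [13]. The new step is a recursion that passes the need for precise information to an exponentially rare family of edges, while the required number of samples per edge grows only linearly.

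## 2 Definitions

**Definition 1.** A *branching line* is a connected metric tree $\Gamma$, with at least one vertex, such that the following holds.

1. Every vertex has degree between $3$ and $d$, for some $d<\infty$.
2. Every edge $e$ is a segment joining two vertices or a half-line, and its length satisfies $1\le \ell_e\le\infty$.

Any positive lower bound for the lengths can be reduced to $1$ by scaling.

We write $\|\cdot\|$ for the norm of $L_2(\Gamma)$, $|B|$ for the total length of $B\subset\Gamma$, and $B(y,R)$ for a closed ball. Let $H$ be the self-adjoint operator associated with the form $\|f'\|^2$, defined on continuous functions with $f,f'\in L_2(\Gamma)$. It acts as $-f''$ on the edges. For $f$ in its domain, the outgoing derivatives at each vertex sum to zero (the Kirchhoff condition).

**Definition 2.** For $\Omega>0$, let $PW_\Omega(\Gamma)$ be the spectral subspace of $H$ corresponding to $[0,\Omega^2]$.

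The union of these spaces over $\Omega$ is dense in $L_2(\Gamma)$.

For a countable set $\Lambda$, put $\|f\|_\Lambda=(\sum_{y\in\Lambda}|f(y)|^2)^{1/2}$. The set is *separated* if the distances between its points are bounded away from zero. In this case Sobolev's inequality gives
$$\|u\|_\Lambda^2\le C_\Lambda(\|u\|^2+\|u'\|^2).\tag{1}$$

**Definition 3.** A separated set $\Lambda\subset\Gamma$ is a *set of stable sampling* for $PW_\Omega(\Gamma)$ if $\|f\|\le C\|f\|_\Lambda$ for some $C$ and all $f\in PW_\Omega(\Gamma)$. The *upper uniform density* of a set is
$$D^+(\Lambda)=\limsup_{R\to\infty}\ \sup_{y\in\Gamma}\frac{\#(\Lambda\cap B(y,R))}{|B(y,R)|}.$$
The *Nyquist rate* $\nu(\Gamma,\Omega)$ is the infimum of $D^+(\Lambda)$ over all sets of stable sampling for $PW_\Omega(\Gamma)$.

For the discrete setting, let $q\ge2$, and let $V$ be the vertex set of the tree with all degrees $q+1$ and unit edges. Then $D^+(V)=1$. The adjacency operator $(Af)(v)=\sum_{w\sim v}f(w)$ on $\ell_2(V)$ has spectrum $[-2\sqrt q,2\sqrt q]$. In this setting $\|\cdot\|$ is the norm of $\ell_2(V)$.

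**Definition 4.** For an interval $J\subset[-2\sqrt q,2\sqrt q]$, let $P_J$ be the corresponding spectral projection of $A$. A signal $f\in\ell_2(V)$ has the *spectrum gap* $J$ if $P_Jf=0$.

## 3 The main results

On the real axis, the quantity in Definition 3 equals $\Omega/\pi$. Branching either leaves this value unchanged or removes the constraint altogether.

**Theorem 1.** *For every branching line $\Gamma$ and every $\Omega>0$,*
$$\nu(\Gamma,\Omega)=\begin{cases}0,&\text{if }\ \sup_e\ell_e<\infty,\\[2pt] \Omega/\pi,&\text{if }\ \sup_e\ell_e=\infty.\end{cases}$$

The first case gives a stable form of approximation by sparsely sampled functions.

**Corollary 1.** *Let $\Gamma$ be a branching line with bounded edge lengths, let $f\in L_2(\Gamma)$, and let $\varepsilon>0$. Then there exist $\Omega>0$, a function $\widehat f\in PW_\Omega(\Gamma)$ with $\|f-\widehat f\|\le\varepsilon$, and a separated set $\Lambda$ with $D^+(\Lambda)\le\varepsilon$, such that one bounded linear operator $\ell_2(\Lambda)\to L_2(\Gamma)$ recovers every element of $PW_\Omega(\Gamma)$ from its samples.*

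The sets constructed for Theorem 1 contain rare clusters, and their separation constant depends on the target density. The next theorem concerns a setting where samples cannot cluster. It also gives the cost in stability.

**Theorem 2.** *Let $q\ge 2$, $\delta\in(0,2]$ and $\varepsilon\in(0,1/4]$.*

1. *There is a set $\Lambda\subset V$ with $D^+(\Lambda)\le\varepsilon$ such that*
$$\|f\|\le\kappa\,(\|f\|_\Lambda+\|P_Jf\|)\qquad\text{for all }f\in\ell_2(V)\tag{2}$$
*and all intervals $J\subset[-2\sqrt q,2\sqrt q]$ of length $\delta$. Here $\kappa=\varepsilon^{-C}$, where $C$ depends only on $q$ and $\delta$.*
2. *If $\Lambda\subset V$, $D^+(\Lambda)\le\varepsilon$, and (2) holds for one such interval, then $\kappa\ge(3q^2\varepsilon)^{-1/4}$.*

**Corollary 2.** *Let $\Lambda$, $J$ and $C$ be as in Theorem 2(1). For every $g\in\ell_2(V\setminus\Lambda)$ there is a signal $f=P_Jf$ such that $f=g$ on $V\setminus\Lambda$ and $\|f\|\le\varepsilon^{-C}\|g\|$.*

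The diagonal entries of $P_J$ have a common value $\mu(J)$, which tends to zero with $\delta$. A Landau-type theorem, as in [6], would require density at least $1-\mu(J)$ for sampling signals with the gap $J$. It would allow density at most $\mu(J)$ for interpolation in Corollary 2. Both bounds fail.

**Remark 1.** The sets in Theorem 2 are also sparse for weighted densities of the type used in [16]. A bounded nonincreasing radial weight, such as $q^{-r}$ cut off at $r=R$, is a mixture of indicators of balls. If its total mass tends to infinity with $R$, the corresponding density is at most $D^+$.

**Remark 2.** Leaves cannot be allowed in Theorem 1. Attach two pendant unit edges to every vertex of a homogeneous tree. Each pair supports the eigenfunction $\pm\sin(\pi t/2)$, so each pair must contain a sample when $\Omega\ge\pi/2$.

**Example 1.** A branching line that contains a half-line without vertices, as in the setting of [4], has Nyquist rate $\Omega/\pi$. The tree of degree three with all edges of length $\ell<\infty$ has rate zero for every $\Omega$, even when $\ell$ is so large that each edge holds many wavelengths.

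## 4 Proofs

We use the following known results.

* **Landau's theorem** [10]. A separated set of stable sampling for the functions in $L_2(\mathbf R)$ with spectrum in $[-\Omega,\Omega]$ has $D^+\ge\Omega/\pi$.
* **The Bernstein–Walsh theorem** [18, Chapter IV]. Let $U,U'$ be Jordan domains with $\overline U\subset U'$. There are $C$ and $\theta<1$ such that, for every bounded holomorphic $F$ on $U'$ and every $n\ge 1$, some polynomial $p$ of degree less than $n$ satisfies $\sup_U|F-p|\le C\theta^n\sup_{U'}|F|$.
* **McDiarmid's inequality** [11]. Suppose a function of $n$ independent variables changes by at most $b$ when one variable is changed. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nb^2))$.
* **The local lemma** [2, Chapter 5]. Consider finitely many events determined by independent variables. Suppose there are numbers $p_{\mathcal E}\in(0,1)$ with $\mathbf P(\mathcal E)\le p_{\mathcal E}\prod(1-p_{\mathcal E'})$, the product being over the other events that share a variable with $\mathcal E$. Then, with positive probability, none of the events occurs.

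Choose a root vertex $o$ and let the tree hang down from it. An edge $e$ has an upper end $e^-$ and, if it is finite, a lower end $e^+$. Terms involving $e^+$ are omitted for half-lines. When points are counted, $e$ includes $e^+$ but not $e^-$.

The *children* of a vertex $v$ are the edges $c$ with $c^-=v$. There are at least two of them. The children of an edge $e$ are those of $e^+$.

For a function $x$ on $\mathbf R$, put
$$|x|_T=\max_{|t|\le T}|x(t)|,\qquad \beta(x)=\sup_{t\in\mathbf R}\frac{|x(t)|}{1+|t|}.$$
Fix $\Omega_1>\Omega$. In Lemmas 1–3, the constants $C$ and $C_0$ depend only on $\Omega$, $\Omega_1$ and $d$.

As in [4], we work with branches extended to the real axis. For band-limited functions the extension is canonical. Given $f\in PW_\Omega(\Gamma)$, let $x_e(t)$ be its value at distance $t$ from $e^-$ along $e$, and put $F_v(t)=(\cos(t\sqrt H)f)(v)$.

**Lemma 1.** *Each $x_e$ extends to a bounded function on $\mathbf R$ with spectrum in $[-\Omega,\Omega]$. The numbers $\beta_e=\beta(x_e)+\beta(x_e(\ell_e-\cdot))$, with the second term omitted for half-lines, satisfy $\sum_e\beta_e^2\le C\|f\|^2$. Moreover,*
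$$x_e(t)+x_e(-t)=2F_{e^-}(t),\qquad x_e(\ell_e+t)+x_e(\ell_e-t)=2F_{e^+}(t),\tag{3}$$
*and, for every finite edge $e$,*
$$|x_e|_T\le 2d\max\{|x_c|_{T+\ell_e}:\ c\text{ is a child of }e\}.\tag{4}$$

*Proof of Lemma 1.* The edgewise derivatives satisfy $\|f^{(n)}\|=\|H^{n/2}f\|\le\Omega^n\|f\|$. By Sobolev's inequality, $|f^{(n)}|\le C\Omega^n\|f\|$ pointwise. For an edge $e$ at a vertex $v$, let $g_{v,e}(t)$ be the value of $f$ at distance $t$ from $v$ along $e$. It follows that $g_{v,e}$ extends to an entire function of exponential type at most $\Omega$.

By Taylor's formula, the even part of $g_{v,e}$ is $F_v$. This gives (3). The odd part, evaluated at $t$, is the outgoing derivative at $v$ along $e$ of the function
$$u_t=H^{-1/2}\sin(t\sqrt H)f\in PW_\Omega(\Gamma).$$
By the Kirchhoff condition, the odd parts at $v$ sum to zero. For $v=e^+$ this means
$$x_e(\ell_e+t)=F_v(t)+\sum_{c:\,c^-=v}\big(x_c(t)-F_v(t)\big).$$
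Since $|F_v|_T\le|x_c|_T$ for every child $c$ of $v$, we obtain (4).

For real $t$ we have $\|\cos(t\sqrt H)f\|\le\|f\|$ and $\|u_t'\|\le\|f\|$. Each further derivative, in space or in $t$, multiplies these bounds by at most $\Omega$. Sobolev's inequality on each edge therefore gives
$$\sum_{v,e}\big(|g_{v,e}(t)|^2+|g_{v,e}'(t)|^2\big)\le C\|f\|^2,\qquad t\in\mathbf R.$$
In particular $g_{v,e}$ is bounded on $\mathbf R$, so its spectrum lies in $[-\Omega,\Omega]$. The bound for $\sum\beta_e^2$ follows from $\beta(g)^2\le C\int(|g|^2+|g'|^2)(1+t^2)^{-1}dt$. $\Box$

Put $\tau_e=\ell_e/\lceil\ell_e\Omega_1/\pi\rceil$ for finite edges and $\tau_e=\pi/\Omega_1$ for half-lines. Then
$$\Omega_1/\pi\le1/\tau_e\le\Omega_1/\pi+1/\ell_e.\tag{5}$$
The *grid* $G_e$ consists of the points of $e$ with coordinates $k\tau_e\in(0,\ell_e)$, $k\in\mathbf Z$. It may be empty.

**Lemma 2.** *Let $S,T\ge1$ and $\eta=\exp(-\sqrt S)$. For every edge $e$,*
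$$|x_e|_T\le C(T+S)\big(\|f\|_{G_e}+|F_{e^-}|_{T+S}+|F_{e^+}|_{T+S}+\eta\beta_e\big),\tag{6}$$
$$\|f\|_{L_2(e)}\le CS^2\big(\|f\|_{G_e}+|F_{e^-}|_{S}+|F_{e^+}|_{S}+\eta\beta_e\big).\tag{7}$$

*Proof of Lemma 2.* We drop the index $e$ from $x_e$, $\tau_e$ and $\ell_e$. Let a point $k\tau$ lie at distance $r>0$ from $[0,\ell]$, and reflect it in the nearer endpoint. The image is a multiple of $\tau$ at distance $\max(r-\ell,0)$ from $[0,\ell]$. By (3), the values of $x$ at the two points sum to $2F_{e^-}(r)$ or $2F_{e^+}(r)$.

After at most $r+1$ reflections we reach a point of $G_e$ or an endpoint. At the endpoints, $x$ equals $F_{e^\pm}(0)$. Hence, for all $r\ge 0$,
$$|x(k\tau)|\le\|f\|_{G_e}+(2r+3)\big(|F_{e^-}|_r+|F_{e^+}|_r\big).\tag{8}$$

Choose $\phi$ whose Fourier transform equals $1$ near $[-\Omega,\Omega]$ and is supported in $(-\Omega_1,\Omega_1)$, and such that $|\phi(t)|\le C\exp(-2\sqrt{|t|})$. A cutoff in the Gevrey class of order $3/2$ gives such a function. Since $\tau\le\pi/\Omega_1$, the oversampling formula holds:
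$$x(t)=\tau\sum_{k\in\mathbf Z}x(k\tau)\phi(t-k\tau).$$

Let $|t|\le T$. We apply (8) to the terms with $|k\tau|\le T+S$. In the other terms, $|t-k\tau|>S$ and $|x(k\tau)|\le(1+T+|t-k\tau|)\beta_e$, so their sum is at most $CT\eta\beta_e$. This proves (6).

For (7), we split the series into three parts and estimate each in $L_2(0,\ell)$. The terms indexed by $G_e$ contribute at most $C\|f\|_{G_e}$. There are at most $CS$ other points within distance $S$ of $[0,\ell]$, and (8) applies to them. At a point at distance $r>S$ we have $|x(k\tau)|\le(1+r)\beta_e$. By the decay of $\phi$, all such points together contribute at most $C\eta\beta_e$. $\Box$

**Lemma 3.** *There is $C_0$ with the following property. Let $0<h\le\pi/\Omega_1$, $T\ge1$ and $n=\lceil C_0T\rceil$. Every bounded $x$ with spectrum in $[-\Omega,\Omega]$ satisfies*
$$|x|_T\le C(T,h)\max_{1\le k\le n}|x(kh)|+\exp(-T)\,\beta(x).$$
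*For fixed $T$, the constant $C(T,h)$ is bounded when $h$ stays away from zero.*

*Proof of Lemma 3.* Put $w_h(\omega)=(\exp(ih\omega)-1)/(ih)$ and $w_0(\omega)=\omega$. For $0\le h\le\pi/\Omega_1$, these maps are univalent in $|\omega|<\Omega_1$ and depend continuously on $h$. Take discs $O_1,\dots,O_4$ centred at zero, with strictly increasing radii in $(\Omega,\Omega_1)$.

Given $h_0\in[0,\pi/\Omega_1]$, let $U=w_{h_0}(O_2)$ and $U'=w_{h_0}(O_3)$. For $h$ near $h_0$ we have $w_h(O_1)\subset U$ and, by Rouché's theorem, $U'\subset w_h(O_4)$. For $|t|\le T$, apply the Bernstein–Walsh theorem to $\exp(i(t-h)w_h^{-1}(w))$. Substitute $w=w_h(\omega)$ and multiply by $\exp(ih\omega)$. For $h>0$ this gives numbers $c_k$ such that
$$r(\omega)=\exp(it\omega)-\sum_{k=1}^nc_k\exp(ikh\omega)$$
satisfies $|r|\le C\theta^n\exp(\Omega_1T)$ on $O_1$. By compactness, finitely many $h_0$ suffice, so $C$ and $\theta<1$ are independent of $h$. The approximating polynomial is bounded by $C\exp(\Omega_1T)$ on a fixed disc about zero. Therefore $\sum|c_k|\le(C+C/h)^n\exp(\Omega_1T)$.

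Fix $\chi\in C_c^\infty(O_1\cap\mathbf R)$ equal to $1$ near $[-\Omega,\Omega]$, and write $\chi(\omega)r(\omega)=\int\psi(s)\exp(is\omega)\,ds$. Cauchy's estimates give
$$|\psi(s)|\le C\theta^n\exp(\Omega_1T)(1+|s|)^{-3}.$$
Since $\chi r=r$ near the spectrum of $x$,
$$\Big|x(t)-\sum_{k=1}^nc_kx(kh)\Big|=\Big|\int\psi(s)x(s)\,ds\Big|\le C\theta^n\exp(\Omega_1T)\beta(x).$$
It remains to take $C_0$ large. $\Box$

The last lemma turns a set that is sparse on average into a set that is sparse in every large ball. The *cone* $Q(e,r)$ consists of the points $y$ on or below $e$ with $0<\operatorname{dist}(y,e^-)\le r$.

**Lemma 4.** *Attach to the vertices independent random variables, each with finitely many values. Let $Z\subset\Gamma\setminus\{o\}$ be a random set. Suppose that, for some $W$, each $Z\cap e$ has at most $W$ points and is determined by the variables within $W$ edges of $e$. Suppose also that $\mathbf E\,\#(Z\cap Q)\le\varepsilon|Q|$ for all cones $Q$ of integer radius, where $\varepsilon>0$. Then some realization satisfies $D^+(Z)\le C_d\varepsilon$, where $C_d$ depends only on $d$.*

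*Proof of Lemma 4.* Here $C$ and $c>0$ may depend on $d$, $W$ and $\varepsilon$. A cone $Q=Q(e,r)$ has $|Q|\ge r$ and meets at most $1+d|Q|$ edges. For integer $r\ge r_0$, let $\mathcal E_Q$ be the event $\#(Z\cap Q)>2\varepsilon|Q|$. The count depends on at most $C|Q|$ variables, and each changes it by at most $C$. By McDiarmid's inequality, $\mathbf P(\mathcal E_Q)\le\exp(-2c|Q|)$.

A given variable is involved in at most $Ck^2$ events with $k\le|Q|<k+1$. Indeed, $Q$ must meet one of at most $C$ edges. The top edge of $Q$ is that edge or one of its $k$ nearest ancestors, and $r\le k$.

Put $p_Q=\exp(-c|Q|)$. For large $r_0$, the product in the local lemma is at least
$$\exp\Big(-C|Q|\sum_{k\ge r_0}k^2\exp(-ck)\Big)\ge\exp(-c|Q|).$$
Thus every finite family of these events can be avoided. By compactness, some realization avoids them all. For real $r\ge1$ we have $|Q(e,\lceil r\rceil)|\le C_d|Q(e,r)|$. Hence this realization satisfies
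$$\#(Z\cap Q)\le C_d\varepsilon|Q|+C\qquad\text{for all cones }Q.$$

A ball centred at $o$ is the union of $o$ and at most $d$ disjoint cones. Let $B=B(y,R)$ be any other ball. Let $e_1,\dots,e_p$ be the edge containing $y$ and those of its ancestors that meet $B$, listed upwards. Apart from these edges and possibly $o$, the ball consists of at most $d(p+1)$ disjoint cones. Therefore
$$\#(Z\cap B)\le C_d\varepsilon|B|+C(p+1).$$
For $i<p$, the vertex $e_i^-$ has a child other than $e_i$, which starts a cone in $B$ of radius at least $p-1-i$. So $|B|\ge(p-1)(p-2)/2$. Also $|B|\ge R$. It follows that $(p+1)/|B|\to0$ uniformly as $R\to\infty$. $\Box$

*Proof of Theorem 1.* Steps 1–3 prove the upper bounds, and Step 4 proves the lower bound. Fix $\varepsilon>0$. The construction uses integers $m_1,K\ge1$ and numbers $L\ge1$ and $S\ge2KL$. The first three are chosen in Step 3, independently of $S$. The number $S$ is chosen last, in Step 2.

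**Step 1: the construction.** Each vertex $v$ *marks* one of its children, denoted $v^*$, uniformly at random. Each vertex $v$ whose number of edges from $o$ is a multiple of $K$ also picks $i\in\{1,\dots,K\}$ uniformly, and *selects* all edges of the $i$th generation below $v$. All these choices are independent. Each edge is selected with probability $1/K$.

Call an edge *long* if $\ell_e>L$, and *short* otherwise. Let $X_0$ consist of the long edges and the selected edges. It contains all half-lines, and it meets every descending chain of $2K$ edges.

Put $C_1=(C_0+1)\pi/\Omega_1$ and, for $m\ge0$,
$$j_m=\lceil1.1^{\,m-m_1}\rceil,\qquad T_0=2S,\qquad T_{m+1}=T_m(1+C_1/j_m)+S,\qquad n_m=\lceil C_0T_m\rceil.$$
Thus $j_m=1$ for $m\le m_1$.

Start by including in $\Lambda$ the grids of all long edges. Given $X_m$, form $X_{m+1}$ and enlarge $\Lambda$ by treating each $e\in X_m$ as follows.

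* **(a)** If $n_m\tau_e/j_m<\ell_e$, add to $\Lambda$ the points $k\tau_e/j_m$ of $e$, for $1\le k\le n_m$.
* **(b)** Otherwise $e$ is finite. Let $v=e^+$, and put $v^*$ into $X_{m+1}$. For every other child $c$ of $v$, add $G_c$ to $\Lambda$ and, if $c$ is finite, put $(c^+)^*$ into $X_{m+1}$.

In case (b),
$$\ell_e\le C_1T_m/j_m,\qquad\text{so}\qquad T_m+\ell_e\le T_{m+1}-S.\tag{9}$$

The product $\Pi=\prod_{m\ge0}(1+C_1/j_m)$ is finite and independent of $S$, and $T_m\le\Pi(m+2)S$. Let $M$ be the first index with $C_1T_M<j_M$. Then $M=O(\log S)$ as $S\to\infty$. Since $\ell_e\ge1$, case (b) cannot occur for $m=M$. Hence $X_{M+1}$ is empty.

All points of $\Lambda\cap e$ are interior to $e$ and are multiples of $\tau_e/(j_0\cdots j_M)$. Therefore $\Lambda$ is separated.

**Step 2: stability.** We show that, for large $S$, every realization of $\Lambda$ is a set of stable sampling. In this step $C$ may depend on $m_1,K,L$, and $C_S$ may also depend on $S$. Neither depends on the realization. Let $f\in PW_\Omega(\Gamma)$, $\eta=\exp(-\sqrt S)$, and
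$$a_m=\Big(\sum_{e\in X_m}|x_e|_{T_m}^2\Big)^{1/2}.$$

In case (a), Lemma 3 gives $|x_e|_{T_m}\le C_S\|f\|_{\Lambda\cap e}+\eta\beta_e$.

In case (b), (4) and (9) give $|x_e|_{T_m}\le2d\max_c|x_c|_{T_{m+1}-S}$. The marked child belongs to $X_{m+1}$. By (3), every vertex $w$ satisfies
$$|F_w|_T\le|x_{w^*}|_T.\tag{10}$$
For an unmarked child $c$, estimate (6) therefore gives
$$|x_c|_{T_{m+1}-S}\le CT_{m+1}\big(\|f\|_{G_c}+|x_{v^*}|_{T_{m+1}}+|x_{(c^+)^*}|_{T_{m+1}}+\eta\beta_c\big).$$

Each edge of $X_{m+1}$ is used only by its parent and its grandparent. Summing the squares and using Lemma 1, we obtain
$$a_m\le C_S\|f\|_\Lambda+CT_{m+1}\big(a_{m+1}+\eta\|f\|\big).$$
Since $a_{M+1}=0$,
$$a_0\le C_S\|f\|_\Lambda+(M+1)(CT_{M+1})^{M+1}\eta\|f\|\le C_S\|f\|_\Lambda+\exp\big(C\log^2S-\sqrt S\big)\|f\|.\tag{11}$$

Next, start from any edge $e$ and apply (4) repeatedly, stopping at the edges of $X_0$. This takes at most $2K$ steps along each chain, and only short edges are crossed. As $S+2KL\le T_0$, we get $|x_e|_S\le(2d)^{2K}\max|x_{e'}|_{T_0}$. The maximum is over the edges $e'\in X_0$ that equal $e$ or lie at most $2K$ generations below it. Hence
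$$\sum_e|x_e|_S^2\le Ca_0^2.$$

On short edges, $\|f\|_{L_2(e)}\le\sqrt L\,|x_e|_S$. On long edges we use (7) and (10). Altogether,
$$\|f\|\le CS^2\big(\|f\|_\Lambda+a_0+\eta\|f\|\big).$$
After (11) is substituted, the coefficient of $\|f\|$ on the right tends to zero as $S\to\infty$. We fix $S$ for which it is at most $1/2$. Then $\|f\|\le C_S\|f\|_\Lambda$.

**Step 3: density.** The recursion moves from an edge either to its marked child or to the marked child of an unmarked child. So, if $e\in X_m$ and $m\ge 1$, the chain formed by $e$ and its $m-1$ nearest ancestors has no two consecutive unmarked edges. Along a chain the marks are independent, and each edge is unmarked with probability at least $1/2$. Thus
$$\mathbf P(e\in X_m)\le(3/4)^{\lfloor m/2\rfloor}\le2\rho^m,\qquad \rho=\sqrt3/2.\tag{12}$$

Call a short edge *exceptional* if one of its $2m_1+1$ nearest ancestors is long. Let $\Lambda_0$ be the union of the grids of the long and the exceptional edges. This set is not random. Put $Z=\Lambda\setminus\Lambda_0$.

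The points added in case (b), and in case (a) with $m\le m_1$, are grid points. They contribute to $Z\cap e$ only if $e$ is short and not exceptional, and $e$ or its parent belongs to some $X_m$. For $m\le m_1$, this requires that $e$ or one of its $2m_1+1$ nearest ancestors is selected. For $m>m_1$, we use (12).

Consequently, the expected number of points of $Z$ in an initial segment $(0,s]$ of any edge is at most
$$s\Big(\frac{\Omega_1}{\pi}+1\Big)\Big(\frac{2m_1+2}{K}+\sum_{m>m_1}(4+2j_m)\rho^m\Big).$$
Since $1.1\rho<1$, the sum is $O(\rho^{m_1})$. Choose $m_1$, and then $K$, so that this expression is at most $\varepsilon s$.

A cone is a disjoint union of initial segments. The sets $Z\cap e$ have bounded size and depend only on the choices within $2M+K+2$ edges of $e$. By Lemma 4, some realization satisfies $D^+(Z)\le C_d\varepsilon$.

If the edge lengths are bounded, take $L\ge\sup_e\ell_e$. Then $\Lambda_0$ is empty and $D^+(\Lambda)\le C_d\varepsilon$. Since $\varepsilon$ is arbitrary, $\nu(\Gamma,\Omega)=0$.

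If they are unbounded, we must also estimate $D^+(\Lambda_0)$. Let $B$ be a ball and $b$ its point nearest to $o$. Every edge that meets $B$, except the one containing $b$, meets it in an initial segment. By (5), an initial segment of length $s$ contains at most $s\Omega_1/\pi+s/\ell_e$ grid points. An arbitrary segment contains at most one more. The term $s/\ell_e$ is at most $s/L$ on long edges and at most $1$ on exceptional edges.

Consider an exceptional edge that meets $B$. Either its long ancestor lies inside $B$, or the edge itself is within $2m_1+1$ generations of the edge containing $b$. So there are at most $d^{2m_1+2}(|B|/L+1)$ such edges. It follows that
$$D^+(\Lambda_0)\le\frac{\Omega_1}{\pi}+\frac{1+d^{2m_1+2}}{L}.$$
For large $L$ we obtain $D^+(\Lambda)\le\Omega_1/\pi+(C_d+1)\varepsilon$. Since $\Omega_1>\Omega$ and $\varepsilon>0$ are arbitrary, $\nu(\Gamma,\Omega)\le\Omega/\pi$.

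**Step 4: the lower bound.** Let the edge lengths be unbounded, and let $\Lambda$ be any set of stable sampling, with constant $C$. We use Beurling's method of weak limits; see [12]. Choose balls $B(y_n,n)$ that contain no vertices, and identify them with $[-n,n]$. Along a subsequence, the sets $\Lambda\cap B(y_n,n)$ converge locally to a separated set $\Lambda_\infty\subset\mathbf R$. It satisfies $D^+(\Lambda_\infty)\le D^+(\Lambda)$.

Let $x$ be a Schwartz function with spectrum in $[-\Omega_2,\Omega_2]$, where $\Omega_2<\Omega$. Let $\chi\in C_c^\infty(-1,1)$ equal $1$ near zero. Regard $u_n(t)=x(t)\chi(t/n)$ as a function on $\Gamma$, and let $f_n$ be its orthogonal projection onto $PW_\Omega(\Gamma)$. For $k\ge1$, the spectral theorem gives
$$\|u_n-f_n\|^2+\|(u_n-f_n)'\|^2\le(1+\Omega^2)\,\Omega^{-4k}\|u_n^{(2k)}\|^2.$$
The upper limit of the right side as $n\to\infty$ is at most $(1+\Omega^2)(\Omega_2/\Omega)^{4k}\|x\|_{L_2(\mathbf R)}^2$. Since $k$ is arbitrary, the left side tends to zero.

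Hence $\|f_n\|\to\|x\|_{L_2(\mathbf R)}$ and, by (1), $\|f_n\|_\Lambda\to\|x\|_{\Lambda_\infty}$. Therefore $\|x\|_{L_2(\mathbf R)}\le C\|x\|_{\Lambda_\infty}$. By density, this holds for all $x\in L_2(\mathbf R)$ with spectrum in $[-\Omega,\Omega]$. Landau's theorem gives $D^+(\Lambda)\ge D^+(\Lambda_\infty)\ge\Omega/\pi$. $\Box$

*Proof of Corollary 1.* Let $\widehat f$ be the projection of $f$ onto $PW_\Omega(\Gamma)$ for a large $\Omega$, and take $\Lambda$ from Theorem 1. The sampling operator is bounded and bounded below, so it has a bounded left inverse. $\Box$

*Proof of Theorem 2.* We begin with statement (1). Every interval of length $\delta$ in the spectrum contains one of a fixed finite family of intervals of length $\delta/2$. It suffices to treat $J$ from this family. All constants below then depend only on $q$ and $\delta$.

In this proof, children are vertices. Each vertex $v$ marks a child $v^*$, independently and uniformly. Put $X_0=V$. Let $X_{m+1}$ consist of the vertices $v^*$, for $v\in X_m$, together with their children. For integers $M,N\ge1$, let $\Lambda$ consist of the descendants of vertices of $X_M$ in generations $0,\dots,N-1$.

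For any $g\in\ell_2(V)$,
$$g(v)=(Ag)(v^*)-\sum_{c\text{ child of }v^*}g(c).$$
Hence $\|g\|_{X_m}\le\|Ag\|_{X_{m+1}}+\sqrt q\,\|g\|_{X_{m+1}}$. Iteration gives
$$\|f\|\le(1+\sqrt q)^M\max_{0\le j\le M}\|A^jf\|_{X_M}.\tag{13}$$

We now use the gap to recover $A^jf$ on $X_M$ from descendants alone. Define $Y_n:\ell_2(V)\to\ell_2(X_M)$ by
$$(Y_nf)(w)=q^{-n/2}\sum_yf(y),$$
the sum being over the $q^n$ descendants of $w$ in generation $n$. For fixed $n$ these sets of descendants are disjoint. So $\|Y_n\|\le1$, and $\|Y_nf\|\le\|f\|_\Lambda$ for $n<N$. Direct summation gives
$$Y_nA=\sqrt q\,(Y_{n+1}+Y_{n-1}),\qquad n\ge1.\tag{14}$$

Put $\lambda(z)=\sqrt q\,(z+z^{-1})$. For a Laurent polynomial $u$, the expressions
$$\alpha_u=\frac{u(z)-u(z^{-1})}{z-z^{-1}},\qquad \gamma_u=\frac{z^{-1}u(z)-zu(z^{-1})}{z-z^{-1}}$$
are polynomials in $\lambda$. Set $Y[u]=Y_1\alpha_u(A)-Y_0\gamma_u(A)$. Then $Y[1]=Y_0$, $Y[z]=Y_1$ and $Y[\lambda u]=Y[u]A$. By (14), $Y[z^n]=Y_n$ for all $n\ge0$. For a polynomial $p(z)=\sum_{n<N}p_nz^n$, it follows that
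$$Y_0A^jf=\sum_{n<N}p_nY_nf+Y[\lambda^j-p]f.\tag{15}$$

Let $\Sigma$ be the set of points $z$ of the unit circle for which $\lambda(z)$ is not interior to $J$. It is compact, is invariant under $z\mapsto z^{-1}$, and lies in a proper closed arc. Choose Jordan domains with $\Sigma\subset U$, $\overline U\subset U'$ and $0\notin\overline{U'}$.

On $\Sigma$ we have $|\alpha_u|+|\gamma_u|\le C\sup_U|u|$. This is clear away from $\pm1$, and near those of the points $\pm1$ that lie in $\Sigma$ it follows from the maximum principle. By the spectral theorem,
$$\|Y[u]f\|\le C\sup_U|u|\,\|f\|\qquad\text{whenever }P_Jf=0.$$

For each $j\le M$, the Bernstein–Walsh theorem gives $p$ with $\sup_U|\lambda^j-p|\le C^M\theta^N$. This polynomial is bounded by $C^M$ on a fixed disc, so $\sum|p_n|\le C^{M+N}$. From (13) and (15),
$$\|f\|\le C^{M+N}\|f\|_\Lambda+C^M\theta^N\|f\|\qquad\text{whenever }P_Jf=0.$$
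Take $N=C_2M$, with an integer $C_2$ so large that the last coefficient is at most $1/2$. Applying the result to $f-P_Jf$, we obtain (2) for all $f$, with $\kappa=C^M$. This holds for every choice of the marks.

The recursion moves from a vertex to its marked child or to a child of its marked child. So a chain leading to $w\in X_M$ has no two consecutive unmarked vertices after its starting point. As in (12), $\mathbf P(w\in X_M)\le2\rho^M$. Each vertex therefore belongs to $\Lambda$ with probability at most $2N\rho^M$.

A cone $Q$ of integer radius has exactly $|Q|$ vertices. Lemma 4 gives a realization with $D^+(\Lambda)\le CM\rho^M$. This is at most $\varepsilon$ for some $M\le C\log(1/\varepsilon)$, and statement (1) follows.

For statement (2), let $r\ge0$ be the largest integer with $3\varepsilon q^{2r}<1$. A ball of radius $r$ about a vertex has at most $3q^r$ vertices. If every such ball met $\Lambda$, then
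$$\#(\Lambda\cap B(o,R+r))\ge\frac{\#(V\cap B(o,R))}{3q^r}$$
for all integers $R$. This would give $D^+(\Lambda)\ge q^{-2r}/3>\varepsilon$. So some ball $B(y,r)$ with $y\in V$ misses $\Lambda$.

Let $\lambda_0$ be the midpoint of $J$, and let $f=(A-\lambda_0)^r\mathbf 1_{\{y\}}$. Then $\|f\|_\Lambda=0$ and $\|P_Jf\|\le(\delta/2)^r\le1$. Also, $f=1$ at all vertices at distance $r$ from $y$. By (2) and the choice of $r$,
$$\kappa\ge\|f\|\ge q^{r/2}\ge(3q^2\varepsilon)^{-1/4}.\qquad\Box$$

*Proof of Corollary 2.* By (2), $\|u\|\le\varepsilon^{-C}\|P_Ju\|$ for all $u$ vanishing on $\Lambda$. The adjoint of $P_J:\ell_2(V\setminus\Lambda)\to\operatorname{ran}P_J$ is the restriction to $V\setminus\Lambda$. This restriction is therefore surjective and has a right inverse of norm at most $\varepsilon^{-C}$. $\Box$

## 5 Conclusions and future research

For the trees of Definition 1, the smallest rate of stable sampling depends on a single feature: whether the distance between consecutive branch points is bounded. When it is bounded, no bandwidth imposes a positive rate. For signals with a spectrum gap on a homogeneous tree, the critical density is replaced by a power law relating density to noise amplification.

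Several questions remain open. The best exponent in Theorem 2 is not determined. We do not know whether, on a general branching line with bounded edges, the sets in Theorem 1 can be taken from one fixed grid. The largest density of interpolation for $PW_\Omega(\Gamma)$ is not treated here. Finally, the proofs rely on the absence of cycles, and it would be interesting to find which other graphs of exponential growth have zero Nyquist rate.

## References

[1] AIM Minimum Rank – Special Graphs Work Group (2008). Zero forcing sets and the minimum rank of graphs. *Linear Algebra Appl.* **428**, 1628–1648.

[2] Alon, N., and Spencer, J. H. (2016). *The Probabilistic Method*, 4th ed. Wiley.

[3] Dáger, R., and Zuazua, E. (2006). *Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures*. Springer.

[4] Dokuchaev, N. (2017). Spectrum degeneracy for functions on branching lines and impact on extrapolation and sampling. arXiv:1705.06181.

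[5] Egidi, M., Mugnolo, D., and Seelmann, A. (2023). Sturm–Liouville problems and global bounds by small control sets and applications to quantum graphs. arXiv:2304.10441.

[6] Führ, H., Gröchenig, K., Haimi, A., Klotz, A., and Romero, J. L. (2016). Density of sampling and interpolation in reproducing kernel Hilbert spaces. arXiv:1607.07803.

[7] Führ, H., and Pesenson, I. Z. (2011). Poincaré and Plancherel–Polya inequalities in harmonic analysis on weighted combinatorial graphs. arXiv:1108.5637.

[8] Giannoni, F. (2025). Sampling on Paley–Wiener spaces on graphs, with particular focus on the infinite-dimensional case. arXiv:2511.17343.

[9] Gröchenig, K., and Klotz, A. (2024). Necessary density conditions for sampling and interpolation in spectral subspaces of elliptic differential operators. *Anal. PDE* **17**, 587–616.

[10] Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* **117**, 37–52.

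[11] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, Cambridge University Press, 148–188.

[12] Olevskii, A. M., and Ulanovskii, A. (2016). *Functions with Disconnected Spectrum: Sampling, Interpolation, Translates*. American Mathematical Society.

[13] Ornstein, D. S., and Weiss, B. (1987). Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.* **48**, 1–141.

[14] Pesenson, I. (2005). Band limited functions on quantum graphs. *Proc. Amer. Math. Soc.* **133**, 3647–3655.

[15] Pesenson, I. (2008). Sampling in Paley–Wiener spaces on combinatorial graphs. *Trans. Amer. Math. Soc.* **360**, 5603–5627. Erratum: **361** (2009), 3951.

[16] Seip, K. (1993). Beurling type density theorems in the unit disk. *Invent. Math.* **113**, 21–39.

[17] Vaidyanathan, P. P. (1987). On predicting a band-limited signal based on past sample values. *Proc. IEEE* **75**, 1125–1127.

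[18] Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. American Mathematical Society.
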